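\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rord}{R^{\mathrm{ord}}}

\title{Sleeping in Both Worlds: One Efficient Algorithm with\\ Near-Optimal Regret Guarantees for Sleeping Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{Sleeping Bandits} with $K$ arms and $T$ rounds. Efficient algorithms can compete with the best ordering of the arms when the losses are stochastic, and different algorithms can do so when the availabilities are stochastic. Gaillard, Saha and Dan asked whether \emph{sleeping internal regret}, which can be minimized without any assumption, covers both cases. We show that it does not. Unless DNF formulas are efficiently learnable, neither does any efficiently minimizable regret defined by a fixed family of deviations.
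We then give one polynomial-time algorithm that nevertheless achieves all of these guarantees. Against adaptive adversaries and with high probability, its internal and external regrets are always $\tilde O(\sqrt{KT})$. Its ordering regret is $\tilde O(\sqrt{KT})$ as soon as \emph{either} the losses \emph{or} the availabilities are stochastic, which is optimal in both cases. For stochastic losses its pseudo-regret is moreover $O(\log^2T)$, even under adversarial availabilities, with the optimal dependence on the gaps up to logarithmic factors.
\end{abstract}

\section{Introduction}

In the multiarmed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and sees the loss of that arm only. Often some arms cannot be pulled, because a product is sold out or a server is under maintenance. \emph{Sleeping bandits} model this by revealing a set $S_t$ of available arms in each round. The standard benchmark is the best fixed \emph{ordering}, which always pulls its first available arm \cite{KNS}.

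If both losses and availabilities are adversarial, competing with this benchmark is at least as hard as learning DNF formulas \cite{KS}. The literature has therefore split into two incomparable settings. With stochastic losses and adversarial availabilities, one uses confidence bounds \cite{KNS}. With adversarial losses and stochastic availabilities, one uses exponential weights \cite{SZ}. The user has to know in advance which of the two assumptions holds.

Gaillard, Saha and Dan \cite{GSD} proposed to unify the area through \emph{sleeping internal regret}. It can be minimized efficiently in every environment, and it controls the ordering regret when the losses are stochastic. They asked whether it also does so when the availabilities are stochastic, since this would give a best-of-both-worlds algorithm \cite[Rem.~1]{GSD}. We answer the question in the negative, and we construct the desired algorithm by other means.

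\begin{itemize}[leftmargin=*]
\item \textbf{Limits of Unifying Regret Notions.} A learner can have no internal regret and linear ordering regret under i.i.d.\ availabilities (Lem.~\ref{lem:counter}). More generally, if a criterion based on the time-averaged law of play controls the ordering regret under i.i.d.\ availabilities, then minimizing it solves the fully adversarial problem (Thm.~\ref{thm:nogo}).

\item \textbf{One Algorithm for Both Worlds.} Our main result (Thm.~\ref{thm:main}) is an efficient algorithm, Audit-Hold, that attains every entry in the last row of Table~\ref{tab} without being told the setting. To our knowledge, no efficient algorithm was previously shown to have sublinear ordering regret in both settings.

\item \textbf{Techniques.} Under i.i.d.\ availabilities, confidence bounds only need to be valid \emph{on average over time}, and this can be tested by replaying old policies. If a test fails, we run exponential weights on the \emph{last observed} loss of each arm. This step needs no estimate of the availability distribution, and it tolerates adaptive losses.
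\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
& \multicolumn{2}{c}{No assumption} & Stochastic $S_t$ & \multicolumn{2}{c}{Stochastic losses}\\
& internal & external & ordering & ordering & $\mathrm{polylog}\,T$\\
\midrule
Kleinberg et al.\ \cite{KNS} & -- & $\dagger$ & -- & $\sqrt{KT}$ & yes\\
Gaillard et al.\ \cite{GSD} & $\sqrt{KT}$ & $K^{3/2}\sqrt T$ & -- & $K^{5/2}\sqrt T$ & --\\
Schneider and Zimmert \cite{SZ} & -- & -- & $\sqrt{KT}$ & -- & --\\
Nguyen and Mehta \cite{NM} & -- & $\sqrt{KT}$ & -- & -- & --\\
Audit-Hold (Thm.~\ref{thm:main}) & $\sqrt{KT}$ & $\sqrt{KT}$ & $\sqrt{KT}$ & $\sqrt{KT}$ & yes\\
\bottomrule
\end{tabular}
\caption{Regret of efficient algorithms, up to logarithmic factors. $\dagger$: only for stochastic losses.}
\label{tab}
\end{table}

\paragraph{Related Works.}
For stochastic availabilities, a line of work \cite{KMB,NV,SGV,LWZ} led to the $\tilde O(\sqrt{KT})$ bound of \cite{SZ} against oblivious losses, later shown to hold with high probability \cite{HH}. Sleeping external regret is studied in \cite{BM,NM}. Best-of-both-worlds bounds for linear contextual bandits \cite{Kuroki,KI} assume i.i.d.\ contexts in both worlds. Here the availabilities may be adversarial whenever the losses are stochastic.

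We use several existing ideas. Running a stochastic algorithm until a test fails, and paying for late detection with earlier negative regret, comes from \cite{BS,AC}. Old policies are replayed in \cite{CLLW} to detect distribution changes. Neu and Valko \cite{NV} hold the last observed loss of a sleeping arm in a model where all available losses are seen; their bandit bound is of order $T^{2/3}$. Our second stage uses the fixed-point construction of \cite{SL,GSD}, the estimator of \cite{Neu}, and the corralling principle \cite{Corral} that a starved subroutine is compensated by negative regret.

\section{Problem Formulation}
\label{sec:prob}

\paragraph{Problem Setting: Sleeping MAB.}
Let $K,T\ge2$ be known, and let $\cF_{t-1}$ contain everything that happened before round $t$. In round $t$ the environment picks a nonempty set $S_t\subseteq[K]$ and a vector $\ell_t\in[0,1]^K$, possibly depending on $\cF_{t-1}$. The learner sees $S_t$, pulls $k_t\in S_t$ using fresh private randomness, and sees $\ell_t(k_t)$. We consider two assumptions, in which $\mu$ and $\nu$ are fixed and unknown.
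\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(SL)}] \emph{Stochastic losses:} $\E[\ell_t\mid\cF_{t-1},S_t]=\mu$ for all $t$.
\item[\textbf{(SA)}] \emph{Stochastic availabilities:} given $\cF_{t-1}$ and $\ell_t$, the set $S_t$ has law $\nu$, for all $t$.
\end{itemize}
The law $\nu$ may correlate the arms arbitrarily. We write $\be_k$ for the $k$-th basis vector.

\subsection{Objectives for Sleeping MAB}

\paragraph{1. Internal and External Regret.}
Let $\cE$ be the set of pairs $(I,j)$ where $j\in[K]$ and $I$ is either a singleton or $[K]$. Define
\[
R_t(I\to j)=\sum_{s\le t}\big(\ell_s(k_s)-\ell_s(j)\big)\ind\{k_s\in I,\ j\in S_s\}.
\]
This is the sleeping internal regret when $I=\{i\}$, and the sleeping external regret when $I=[K]$.

\paragraph{2. Ordering Regret.}
For an ordering $\sigma$ of $[K]$, let $\sigma(S)$ be its first arm in $S$, and define
\[
\Rord_T(\sigma)=\sum_{t\le T}\big(\ell_t(k_t)-\ell_t(\sigma(S_t))\big).
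\]

\paragraph{3. Pseudo-Regret.}
Under (SL), let $\Delta_t(k)=\mu_k-\min_{i\in S_t}\mu_i$ for $k\in S_t$. The pseudo-regret is $\sum_t\Delta_t(k_t)$. We bound it in terms of
\[
H(\mu)=\sum_{i,j:\ \mu_i<\mu_j}\frac1{\mu_j-\mu_i}.
\]

\subsection{Can One Notion of Regret Imply the Others?}

We first answer the question of \cite{GSD}.

\begin{lemma}[Internal Regret Does Not Imply Ordering Regret]
\label{lem:counter}
Let $K=3$ and let $3$ divide $T$. There are a deterministic loss sequence, i.i.d.\ availabilities and a learner such that $\E R_T(I\to j)\le0$ for all $(I,j)\in\cE$, while $\E\Rord_T(\sigma)=T/6$ for some $\sigma$.
\end{lemma}

One might hope that a richer family of deviations would succeed. The next result rules this out.

\begin{defn}[Static Criterion]
The \emph{occupation measure} of a learner in an environment is $M=\sum_{t\le T}\mathrm{Law}(S_t,\ell_t,k_t)$. A \emph{static criterion} is any real function $\Gamma(M)$.
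\end{defn}

For any family $\Phi$ of maps $\phi(S,k)\in S$, the quantity $\max_{\phi\in\Phi}\E\sum_t\big(\ell_t(k_t)-\ell_t(\phi(S_t,k_t))\big)$ is static, and so is any function of it, $K$ and $T$. Examples are the expected external, internal, swap and policy regrets, and $\mathrm{Ord}(M)=\max_\sigma\E\Rord_T(\sigma)$.

\begin{theorem}
\label{thm:nogo}
Let $\Gamma$ be a static criterion such that $\mathrm{Ord}\le\Gamma$ for every learner, whenever the losses are deterministic and the availabilities are i.i.d. Suppose that a learner $\mathcal L$ guarantees $\Gamma\le g(K,T)$ in every oblivious, possibly randomized, environment. Then for every multiple $n$ of $K$, a learner calling $\mathcal L$ once per round achieves
\[
\max_\sigma\E\Rord_n(\sigma)\le K\,g\big(K,(K+1)n\big)
\]
on \emph{every} sequence of losses and availabilities.
\end{theorem}

Both proofs are in App.~\ref{app:prob}. Kanade and Steinke \cite{KS} showed that a polynomial-time learner with ordering regret $\mathrm{poly}(K)\,n^{1-\Omega(1)}$ on every sequence yields a polynomial-time agnostic learner for disjunctions, and hence a PAC learner for DNF formulas. The same consequence follows if a criterion as in Thm.~\ref{thm:nogo} can be kept below $\mathrm{poly}(K)\,T^{1-\Omega(1)}$ in polynomial time.

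\section{Audit-Hold: An Algorithm for Both Worlds}
\label{sec:alg}

Fix $\delta\in(0,1)$ and set
\[
\iota=\log(KT/\delta),\qquad \lambda=c_0\iota,\qquad \rho=\sqrt{KT\lambda}.
\]
Here and below, $c_0,c_1,c_2$ are large absolute constants chosen in the proofs. We assume $T\ge K\lambda$, since otherwise any learner satisfies our bounds (App.~\ref{app:main}). Audit-Hold runs a first stage until one of three tests fails. It then runs a second stage, started afresh, for the remaining rounds.

\subsection{First Stage: Audit-UCB}

Each round has an independent type, uniform over \emph{learn}, \emph{replay} and \emph{check}. After seeing $S_t$, the learner computes $u_t$, $v_t$ and $p_t$ as below, and then draws the type.

\paragraph{Learn.}
Let $V_t(k)$ be $\lambda$ plus the number of learn rounds before $t$ that pulled $k$. Let $\hat\mu_t(k)$ be the total loss in those rounds divided by $V_t(k)$. Define
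\[
w_t(k)=2\sqrt{\lambda/V_t(k)},\qquad b_t(k)=\hat\mu_t(k)-36\,w_t(k),\qquad \pi_t(S)=\arg\min_{k\in S}b_t(k),
\]
breaking ties by arm number. Put $u_t=\pi_t(S_t)$ and $m_t=b_t(u_t)$. A learn round pulls $u_t$.

\paragraph{Replay.}
Set $v_1=u_1$, and split the other rounds into epochs $(n,2n]$ for $n=1,2,4,\dots$. In round $t\in(n,2n]$, draw a \emph{date} $\tau_t$ uniformly from $[n]$ and let $a_t=\pi_{\tau_t}(S_t)$. The learner keeps a list of (arm, date) pairs, emptied at the start of each epoch. Call a list \emph{light} if
\begin{equation}
\label{eq:light}
\#\{\text{entries with arm $k$ and date}\le r\}\le6V_{r+1}(k)
\end{equation}
for every arm $k$ and every $r$ up to the largest date in the list. Set $v_t=a_t$ if adding $(a_t,\tau_t)$ would keep the list light, and $v_t=u_t$ otherwise. A replay round pulls $v_t$. In the first case it also adds the pair to the list, and we call the round a \emph{probe} of $a_t$.

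\paragraph{Check.}
For $j\in S_t$, let $G_t(j)$ be $\hat\mu_t(j)-m_t$ clipped to $[\rho/T,1]$. For $(I,j)\in\cE$, define
\[
C_t(I,j)=6\rho+\sum_{s<t:\ j\in S_s}p_s(I)G_s(j),\qquad
\kappa_t(I,j)=\frac{\lambda}{G_t(j)\,C_t(I,j)}\le\frac1{6K},
\]
with $\kappa_t(I,j)=0$ if $j\notin S_t$. Let $p_t$ be the distribution on $S_t$ that solves
\begin{equation}
\label{eq:p1}
p_t=\tfrac13\be_{v_t}+\epsilon_t+\big(\tfrac23-\|\epsilon_t\|_1\big)\be_{u_t},
\qquad \epsilon_t(j)=\sum_Ip_t(I)\kappa_t(I,j).
\end{equation}
Since $\sum_Ip_t(I)=2$, we have $\|\epsilon_t\|_1\le1/3$. The right-hand side is thus an affine map of the simplex on $S_t$ into itself, and $p_t$ is the stationary distribution of a Markov chain. A check round pulls each $j$ with probability $3\epsilon_t(j)$, and $u_t$ with the remaining probability. Averaged over the type, $k_t$ has law $p_t$.

\paragraph{Tests.}
Let $Q_t(k)$ be the sum of $\hat\mu_s(k)-\ell_s(k)$ over the probes $s\le t$ of $k$ in the current epoch $(n,2n]$. Let
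\[
\hat R_t(I\to j)=\sum_{s\le t:\ j\in S_s}\ell_s(k_s)\Big(\ind\{k_s\in I\}-\frac{p_s(I)}{p_s(j)}\ind\{k_s=j\}\Big).
\]
The stage ends after the first round $t$ in which one of the following fails (the first is void for $t=1$):
\begin{align}
Q_t(k)&\le8V_{n+1}(k)\,w_{n+1}(k)&&\text{for all }k,\tag{T1}\label{T1}\\
\textstyle\sum_{s\le t}\big(\ell_s(k_s)-m_s\big)&\le c_1\rho,\tag{T2}\label{T2}\\
\hat R_t(I\to j)+C_{t+1}(I,j)/8&\le c_1\rho&&\text{for all }(I,j)\in\cE.\tag{T3}\label{T3}
\end{align}

\subsection{Second Stage: Hold-EXP3}

\paragraph{The subroutine Hold$(\alpha)$.}
Given $\alpha\in(0,1/4]$, let $\eta=\frac18\sqrt{\alpha\lambda/(KT)}$ and $Z_1=0\in\mathbb R^K$. In its $t$-th round the subroutine recommends the distribution
\[
h_t(k\mid S)\ \propto\ \ind\{k\in S\}\exp\Big(-\eta\sum_{s<t}Z_s(k)\Big).
\]
We write $h_t$ for $h_t(\cdot\mid S_t)$. An independent coin $\xi_t\sim\mathrm{Bernoulli}(\alpha)$ is tossed, and $k_t$ must be drawn from $h_t$ if $\xi_t=1$. The update is
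\begin{equation}
\label{eq:hold}
Z_{t+1}(k)=\begin{cases}\ell_t(k)&\text{if $\xi_t=1$ and $k_t=k$},\\(1-8\eta)Z_t(k)&\text{otherwise.}\end{cases}
\end{equation}
So $Z_t(k)\in[0,1]$ is the last loss reported for arm $k$, slowly fading to zero.

\paragraph{The master.}
The stage runs in phases $l=1,2,\dots$, and phase $l$ uses a fresh copy of Hold$(\alpha_l)$ with $\alpha_l=4^{-l}$. The master keeps a distribution $q_t$ over the experts $\Theta=\cE\cup[T]$. It is initially uniform and is never reset. Each expert $\theta$ turns a distribution $p_t$ on $S_t$ into a distribution $p_t^\theta$:
\begin{itemize}[nosep]
\item expert $(I,j)$ moves the mass of $I$ to $j$ if $j\in S_t$, and returns $p_t$ otherwise;
\item expert $l$ returns $h_t$ during phase $l$, and $p_t$ at all other times.
\end{itemize}
In phase $l$, the master computes the stationary distribution
\begin{equation}
\label{eq:p2}
p_t=\alpha_lh_t+(1-\alpha_l)\sum_\theta q_t(\theta)p_t^\theta .
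\end{equation}
It draws $k_t$ from $h_t$ if $\xi_t=1$ and from $\sum_\theta q_t(\theta)p_t^\theta$ otherwise, so $k_t\sim p_t$. With $\zeta=\sqrt{\lambda/(KT)}$, it updates
\[
\hat\ell_t(k)=\frac{\ell_t(k)\ind\{k_t=k\}}{p_t(k)+\zeta},\qquad
q_{t+1}(\theta)\propto q_t(\theta)\exp\big(-\zeta\ip{p_t^\theta}{\hat\ell_t}\big).
\]
Let $F_l$ be the running sum of $\ip{h_t-p_t}{\hat\ell_t}$ over phase $l$. The phase ends as soon as $F_l>c_22^l\rho$.

\subsection{Regret Analysis of Audit-Hold}

\begin{theorem}
\label{thm:main}
Audit-Hold uses $O(K^3+T)$ arithmetic operations per round. There is an absolute constant $c$ such that, in every environment, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item Without any assumption, $\max_{(I,j)\in\cE}R_T(I\to j)\le c\sqrt{KT\iota}$.
\item If (SL) or (SA) holds, then $\max_\sigma\Rord_T(\sigma)\le c\sqrt{KT\iota}$.
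\item If (SL) holds, then $\sum_{t\le T}\Delta_t(k_t)\le c\min\big\{\sqrt{KT\iota},\ H(\mu)\,\iota\log T\big\}$.
\end{enumerate}
\end{theorem}

The proof is in Apps.~\ref{app:tools}--\ref{app:main}, and goes as follows. Under (SL), condition \eqref{eq:light} makes the probes of each epoch about as cheap as the learn rounds, and no test fails. Under (SA), the condition never blocks a probe, so each arm is probed at a constant rate within an epoch. Test \eqref{T1} then certifies that $\sum_sb_s(k)\le\sum_s\ell_s(k)$ for every arm. Together with \eqref{T2}, this bounds the ordering regret. Test \eqref{T3} bounds the internal and external regrets in every environment. The second stage therefore only has to handle (i) and (SA).

\begin{remark}[Optimality]
The $\Omega(\sqrt{KT})$ lower bound of \cite{ACFS} uses i.i.d.\ losses with all arms available. Hence (ii) is optimal up to a factor $O(\sqrt\iota)$ in each setting, as is the external regret bound. If $\mu_1<\dots<\mu_K$, then
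\begin{equation}
\label{eq:H}
H(\mu)\le(1+\log K)\sum_{k<K}\frac1{\mu_{k+1}-\mu_k}.
\end{equation}
The sum on the right, times $\log T$, is the optimal order under (SL) alone \cite{KNS}. Finally, $\delta=1/T$ gives pseudo-regret $O(\log^2T)$. The exponent $2$ cannot be lowered by any algorithm with $\tilde O(\sqrt T)$ expected regret against adaptive adversaries, even for two arms that never sleep \cite{AC}.
\end{remark}

\begin{remark}[Hold on its own]
Drawing $k_t\sim h_t$ in every round with $\alpha=1/4$ takes $O(K)$ time per round. By Lem.~\ref{lem:hold} and Azuma's inequality, this achieves (ii) under (SA). It extends the sleeping bandit bound of \cite{SZ} to adaptive losses.
\end{remark}

\paragraph{Perspectives.}
Three questions remain. \textbf{(i)} The bounds of \cite{GSD,NM} improve when few arms are available in each round. Can Thm.~\ref{thm:main}(i) be refined in the same way? \textbf{(ii)} Our constants are large, and the switch between stages is irreversible. Is there a practical algorithm whose guarantees degrade gradually when both assumptions are slightly violated? \textbf{(iii)} Does an analogue of Thm.~\ref{thm:main} hold for sleeping dueling bandits?

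\appendix
\section*{\centering Supplementary: Sleeping in Both Worlds}

\section{Appendix for Sec.~\ref{sec:prob}}
\label{app:prob}

\begin{proof}[Proof of Lem.~\ref{lem:counter}]
Let $S_t$ be $\{1,2,3\}$ or $\{2,3\}$ with equal probability. The losses and the learner are as follows.
\[
\begin{array}{l|c|cc}
&\ell_t&k_t\text{ if }S_t=\{1,2,3\}&k_t\text{ if }S_t=\{2,3\}\\\hline
t\le T/3&(0,1,0)&3&3\\
t>T/3&(0,0,1)&1&3
\end{array}
\]
Arm $1$ always has loss zero and arm $2$ is never pulled, so no deviation from either has positive regret. The learner has loss zero whenever arm $1$ is available, so $R_T(\{3\}\to1)=0$. Also $\E R_T(\{3\}\to2)=-\frac T3+\frac12\cdot\frac{2T}3=0$. Each external regret is a sum of internal regrets. Finally, the learner has expected loss $T/3$, whereas the ordering $(1,2,3)$ has expected loss $T/6$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:nogo}]
Let $T=(K+1)n$ and fix a sequence $(S_t,\ell_t)_{t\le n}$. The new learner follows $\mathcal L$, run with horizon $T$, and feeds it modified losses $\tilde\ell_t$. It draws $J_t$ uniformly from $[K]$, and $\tilde\ell_t$ equals $\be_{J_t}$ with probability $\ell_t(J_t)$ and $0$ otherwise. The feedback $\tilde\ell_t(k_t)$ can be sampled from $J_t$ and $\ell_t(k_t)$. We have $\E\tilde\ell_t=\ell_t/K$.

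Fix $\sigma$, and let $\mathrm{rk}(k)\in[K]$ be the position of $k$ in $\sigma$. For the analysis only, we continue the run of $\mathcal L$. For each $t\le n$ we append $K$ rounds with the set $S_t$ and independent losses. These equal $\be_k$ with probability $(\mathrm{rk}(k)-\ell_t(k))/K^2$ for each $k$, and $0$ otherwise. The probabilities are nonnegative and sum to at most one. Since $\ell_t\in[0,1]^K$, the arm $\sigma(S_t)$ minimizes $\mathrm{rk}(k)-\ell_t(k)$ over $S_t$. So each appended round has nonnegative expected regret against $\sigma$. If $M$ is the occupation measure of the whole run, it follows that
\[
\tfrac1K\,\E\Rord_n(\sigma)\le\mathrm{Ord}(M).
\]

Consider round $t$ together with its $K$ appended rounds. The expected number of them with loss $\be_k$ is $\mathrm{rk}(k)/K$, which does not depend on $t$. Hence the $(S,\ell)$-marginal of $M$ is a product $\nu\otimes N$. Here $\nu$ is the empirical law of $S_1,\dots,S_n$, while $N(\be_k)=n\,\mathrm{rk}(k)/K$ and $N(0)=T-\sum_kN(\be_k)$ are integers.

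Now take a deterministic loss sequence $(\ell'_t)_{t\le T}$ with multiplicities $N$, and i.i.d.\ sets $S'_t\sim\nu$. Take the learner that has this sequence hard-wired and draws its arm from the conditional law $M(\cdot\mid S'_t,\ell'_t)$. Its occupation measure is exactly $M$, so the hypothesis gives $\mathrm{Ord}(M)\le\Gamma(M)$. Since $M$ also comes from running $\mathcal L$ in an oblivious environment, $\Gamma(M)\le g(K,T)$.
\end{proof}

\section{Concentration Tools}
\label{app:tools}

Each of the following holds with probability at least $1-2e^{-x}$.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item \emph{Freedman's inequality} \cite{Freedman}. Let $X_s$ be martingale differences with $|X_s|\le b$, and fix $v$. Then $|\sum_{s\le t}X_s|\le\sqrt{2vx}+bx$ for every $t$ at which the sum of the conditional variances is at most $v$.
\item \emph{Ville's inequality.} If $\E[e^{X_s}\mid\text{past}]\le1$ for all $s$, then $\sum_{s\le t}X_s\le x$ for all $t$.
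\item If $X_s\in[0,1]$ has conditional mean $\bar X_s$, then for all $t$,
\[
\textstyle\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+2x
\quad\text{and}\quad
\sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2x.
\]
This is (C2) applied to $X_s-2\bar X_s$ and to $\bar X_s/2-X_s$.
\item \emph{Implicit exploration} \cite[Lem.~1]{Neu}. In the second stage, if $y_t\in[0,1]^K$ is determined before $\xi_t$ and $k_t$ are drawn, then $\sum_t\ip{y_t}{\hat\ell_t-\ell_t}\le x/(2\zeta)$.
\end{enumerate}
Apps.~\ref{app:first} and~\ref{app:second} apply these inequalities $O((KT)^3)$ times. We take $x=O(\iota)$ so that all applications hold together with probability at least $1-\delta/2$. \emph{All lemmas below are stated on this event.} We choose $c_0$ so that $\lambda\ge10^4x$. In particular, a martingale with $T$ increments of size $O(1)$ stays $O(\rho)$. The constants in $O(\cdot)$ are absolute, and they do not depend on $c_1$ or $c_2$ until these have been chosen.

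Under (SA), we write $x^\sigma(k)=\nu\{S:\sigma(S)=k\}$.

\section{Analysis of the First Stage}
\label{app:first}

We analyze Audit-UCB run for all $T$ rounds, ignoring failed tests. This agrees with the true run up to and including the first failure. Call $t$ \emph{passed} if no test fails in rounds $1,\dots,t$.

\subsection{Arbitrary environments}

\begin{lemma}
\label{lem:check}
For all $t$ and $(I,j)\in\cE$, we have $|\hat R_t(I\to j)-R_t(I\to j)|\le C_{t+1}(I,j)/8$. In particular, $R_t(I\to j)\le c_1\rho$ for every passed $t$.
\end{lemma}

\begin{proof}
Drop $(I,j)$ from the notation. Then $\hat R_t-R_t=\sum_{s\le t}X_s$, where $X_s=0$ if $j\notin S_s$, and otherwise
\[
X_s=\ell_s(j)\Big(\ind\{k_s\in I\}-\frac{p_s(I)}{p_s(j)}\ind\{k_s=j\}\Big).
\]
Condition on $\cF_{s-1},S_s,\ell_s,\tau_s$, which determine $p_s$ and $C_{s+1}$. Then $X_s$ has mean zero. For $j\in S_s$, \eqref{eq:p1} gives $p_s(j)>0$ and $p_s(j)\ge p_s(I)\kappa_s$. Therefore
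\[
|X_s|\le\frac1{\kappa_s}\le\frac{C_s}\lambda,\qquad
\E X_s^2\le p_s(I)+\frac{p_s(I)^2}{p_s(j)}\le\frac{2p_s(I)}{\kappa_s}=\frac{2C_s(C_{s+1}-C_s)}\lambda .
\]
For each power of two $C\in[6\rho,12\rho+2T]$, apply (C1) to $X_s\ind\{C_{s+1}\le C\}$ with $b=C/\lambda$ and $v=2C^2/\lambda$. The resulting bound is at most $C/16$. Taking $C\in[C_{t+1},2C_{t+1})$ proves the first claim. The second follows from \eqref{T3}.
\end{proof}

\subsection{Stochastic availabilities: passing the tests implies low regret}

\begin{lemma}
\label{lem:sound}
Under (SA), for every passed $t$ and every $\sigma$,
\[
\sum_{s\le t}\big(\ell_s(k_s)-\ip{x^\sigma}{\ell_s}\big)\le c_1\rho+O(\rho).
\]
\end{lemma}

\begin{proof}
In the first three steps we fix an arm $k$ and drop it from the notation.

\emph{Step 1: no probe is blocked.} Let $\varphi_r=\frac13\sum_{s\le r}\nu\{S:\pi_s(S)=k\}$. This is the sum of the conditional means of the increments that make up $V_{r+1}-\lambda$. By (C3),
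\begin{equation}
\label{eq:phi}
V_{r+1}/2\le\varphi_r+\lambda\le2V_{r+1}.
\end{equation}
Fix an epoch $(n,2n]$ and $r\le n$. Given $\cF_{s-1}$ and $\ell_s$, a round $s$ of this epoch is a replay round with $a_s=k$ and $\tau_s\le r$ with probability exactly $\varphi_r/n$. By (C3), there are at most $2\varphi_r+\lambda\le4V_{r+1}$ such rounds. This holds for all $k$ and $r$, so every replay round of the epoch is a probe.

\emph{Step 2: one epoch.} Let $t\in(n,2n]$ be passed. Write $V=V_{n+1}$ and $w=w_{n+1}$, and put
\[
z=\frac1n\sum_{n<s\le t}(\hat\mu_s-\ell_s)\le1.
\]
By Step~1,
\[
Q_t-\varphi_nz=\sum_{n<s\le t}\Big(\ind\{s\text{ is a replay round},\ a_s=k\}-\frac{\varphi_n}n\Big)(\hat\mu_s-\ell_s).
\]
Given $\cF_n$, the right-hand side is a martingale with increments bounded by $1$ and total conditional variance at most $\varphi_n$. By (C1) and \eqref{eq:phi}, its absolute value is at most $\sqrt{\lambda V}=Vw/2$. Also $\lambda z\le\lambda\le Vw/2$. Test \eqref{T1} now gives $(\varphi_n+\lambda)z\le9Vw$, so $z\le18w$ by \eqref{eq:phi}. Since $w_s$ is nonincreasing in $s$,
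\begin{equation}
\label{eq:epoch}
\sum_{n<s\le t}(\hat\mu_s-\ell_s)\le18\,n\,w_{n+1}\le36\sum_{n/2<s\le n}w_s .
\end{equation}

\emph{Step 3: optimism on average.} Let $t$ be passed. Sum \eqref{eq:epoch} over the completed epochs and the current one. The ranges $(n/2,n]$ are disjoint subsets of $[t]$, and $\hat\mu_1=0\le\ell_1$. By the definition of $b_s$,
\begin{equation}
\label{eq:avg}
\sum_{s\le t}b_s(k)\le\sum_{s\le t}\ell_s(k)\qquad\text{for every arm }k.
\end{equation}

\emph{Step 4: regret.} The vector $b_s$ is $\cF_{s-1}$-measurable and $m_s\le b_s(\sigma(S_s))$. Hence $\E[m_s\mid\cF_{s-1}]\le\ip{x^\sigma}{b_s}$ for every $\sigma$. Since $|m_s|\le72$, one application of (C1), followed by \eqref{eq:avg}, gives
\[
\sum_{s\le t}m_s\le\sum_{s\le t}\ip{x^\sigma}{b_s}+O(\rho)\le\sum_{s\le t}\ip{x^\sigma}{\ell_s}+O(\rho)
\]
for all $\sigma$. Adding \eqref{T2} completes the proof.
\end{proof}

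\subsection{Stochastic losses: no test fails}

\begin{lemma}
\label{lem:complete}
Assume (SL) and let $B=\min\{\rho,\ \lambda H(\mu)\log T\}$. Then $\sum_t\Delta_t(k_t)=O(B)$. If $c_1$ is large enough, no test fails.
\end{lemma}

\begin{proof}
If $H(\mu)=0$, all gaps vanish and every bound on gaps below is trivial. Otherwise $H(\mu)\ge1$, so $\lambda=O(B)$.

\emph{Step 1: confidence bounds.} Consider the first $N$ learn rounds that pull $k$, or the first $N$ probes of $k$ in a given epoch. In either case
\begin{equation}
\label{eq:noise}
\Big|\sum_s\big(\ell_s(k)-\mu_k\big)\Big|\le\sqrt{\lambda N}.
\end{equation}
This is trivial for $N\le\lambda$ and follows from (C1) otherwise. Hence $|\hat\mu_t(k)-\mu_k|\le w_t(k)$, and so $b_t(k)\le\mu_k\le b_t(k)+37w_t(k)$. Put $\omega_t=\min_{i\in S_t}\mu_i-m_t\ge0$. The arms $u_t$ and $a_t$ minimize $b_t$ and $b_{\tau_t}$ over $S_t$, so
\begin{equation}
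\label{eq:gap}
\Delta_t(u_t)+\omega_t\le37w_t(u_t),\qquad \Delta_t(a_t)\le37w_{\tau_t}(a_t).
\end{equation}
For $j\in S_t$ we have $\hat\mu_t(j)-m_t\ge36w_t(j)\ge2|\hat\mu_t(j)-\mu_j|$. Thus $\hat\mu_t(j)-m_t$ is within a factor $2$ of $\mu_j-m_t=\Delta_t(j)+\omega_t$. After clipping,
\begin{equation}
\label{eq:G}
\Delta_t(j)/2\le G_t(j)\le\rho/T+2\Delta_t(j)+2\omega_t .
\end{equation}

\emph{Step 2: learn and replay rounds.} Take a light list of length $N$ and sort the entries of each arm by date. If $(k,s)$ is the $i$-th entry of arm $k$, then $i\le6V_{s+1}(k)\le12V_s(k)$, so $w_s(k)\le7\sqrt{\lambda/i}$. By Cauchy--Schwarz, the widths of all entries sum to $O(\sqrt{KN\lambda})$.

Suppose that each entry also carries a gap of at most $37$ times its width. Let $d_k$ be the smallest positive difference $\mu_k-\mu_{k'}$, or $\infty$ if there is none. A nonzero gap of arm $k$ is at least $d_k$, so only the first $O(\lambda/d_k^2)$ entries of $k$ can have one. The gaps therefore also sum to $O(\sum_k\lambda/d_k)=O(\lambda H(\mu))$.

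The probe list of each epoch $(n,2n]$ is light and has length at most $n$, and there are $O(\log T)$ epochs. The list $(u_t,t)_{t\le T}$ is light too. Indeed, the type of round $t$ is independent of $u_t$, so (C3) gives $\frac13\#\{s\le r:u_s=k\}\le2V_{r+1}(k)$. By \eqref{eq:gap} we conclude that
\begin{equation}
\label{eq:sums}
\sum_t\omega_t=O(\rho),\qquad\sum_t\Delta_t(u_t)=O(B),\qquad\sum_{t\text{ replay}}\Delta_t(v_t)=O(B).
\end{equation}
The type is also independent of $v_t$, so (C3) gives $\sum_t\Delta_t(v_t)=O(B)$ over all rounds.

\emph{Step 3: check rounds.} Let $P=\sum_t\sum_{k\in S_t}p_t(k)\Delta_t(k)$. By \eqref{eq:p1} and Step~2,
\[
P\le O(B)+Y,\qquad Y=\sum_t\sum_{(I,j):\ j\in S_t}p_t(I)\kappa_t(I,j)\Delta_t(j).
\]
By \eqref{eq:G}, $\kappa_t(I,j)\Delta_t(j)\le\lambda/(3\rho)$. Hence $Y\le2KT\lambda/(3\rho)\le\rho$.

For the gap-dependent bound, first take the terms with $I=\{i\}$ and $\mu_i\ge\mu_j$. They have $\Delta_t(j)\le\Delta_t(i)$ and $\kappa_t\le1/(6K)$, so they sum to at most $P/6$. For any other nonzero term, \eqref{eq:G} gives
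\[
p_t(I)\kappa_t(I,j)\Delta_t(j)
=\frac{\lambda\Delta_t(j)}{G_t(j)^2}\cdot\frac{C_{t+1}-C_t}{C_t}
\le\frac{4\lambda}{\Delta_t(j)}\cdot\frac{C_{t+1}-C_t}{C_t},
\]
where $C_t=C_t(I,j)$. If $I=[K]$, then $\Delta_t(j)\ge d_j$. If $I=\{i\}$, then $p_t(i)>0$ forces $i\in S_t$, so $\Delta_t(j)\ge\mu_j-\mu_i$. Since $C_{t+1}-C_t\le1\le C_1$, we have $\sum_t(C_{t+1}-C_t)/C_t\le2\log(1+T)$. Therefore
\[
Y\le P/6+O\big(\lambda H(\mu)\log T\big).
\]
The two bounds on $Y$ give $P=O(B)$. By (C3), $\sum_t\Delta_t(k_t)=O(B)$.

\emph{Step 4: the tests.} An epoch $(n,2n]$ has $N\le6V_{n+1}(k)$ probes of $k$. At each of them, $\hat\mu_s(k)-\mu_k\le w_s(k)\le w_{n+1}(k)$. With \eqref{eq:noise},
\[
Q_t(k)\le Nw_{n+1}(k)+\sqrt{\lambda N}\le\big(6+\sqrt6/2\big)V_{n+1}(k)w_{n+1}(k),
\]
so \eqref{T1} holds. By (C1), the left side of \eqref{T2} is at most $P+\sum_s\omega_s+O(\rho)=O(\rho)$.

For \eqref{T3}, let $D=\sum_{s\le t:\,j\in S_s}p_s(I)\Delta_s(j)\ge0$. By (C1),
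\[
R_t(I\to j)\le\sum_{s\le t:\ j\in S_s}\ \sum_{i\in I}p_s(i)(\mu_i-\mu_j)+O(\rho)\le P-D+O(\rho).
\]
By \eqref{eq:G} and \eqref{eq:sums}, $C_{t+1}(I,j)\le2D+O(\rho)$. By Lem.~\ref{lem:check}, the left side of \eqref{T3} is at most $R_t(I\to j)+C_{t+1}(I,j)/4\le O(\rho)$. None of these constants depends on $c_1$, which we now fix to be larger than all of them.
\end{proof}

\section{Analysis of the Second Stage}
\label{app:second}

The stage and each of its phases start at stopping times. We condition on the past at such a time and renumber the rounds from $1$. Assumption (SA) is preserved by this conditioning.

\subsection{The subroutine}

\begin{lemma}
\label{lem:hold}
Under (SA), for every round $t$ of Hold$(\alpha)$ and every $\sigma$,
\[
\sum_{s\le t}\ip{h_s-x^\sigma}{\ell_s}\le O(\rho/\sqrt\alpha).
\]
\end{lemma}

\begin{proof}
If $\alpha T<K\lambda$, then $\rho/\sqrt\alpha>T$ and there is nothing to prove. So assume $\alpha T\ge K\lambda$, which gives $K\lambda/\alpha\le\rho/\sqrt\alpha$. Note also that $8\eta\le1/4$.

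Let $\bar h_s=\E_{S\sim\nu}h_s(\cdot\mid S)$. By (SA) and (C1), replacing $h_s$ by $\bar h_s$ changes the sum by $O(\rho)$. We bound the sums of the three terms in
\[
\ip{\bar h_s-x^\sigma}{\ell_s}=\ip{\bar h_s-x^\sigma}{Z_s}+\ip{\bar h_s}{\ell_s-Z_s}+\ip{x^\sigma}{Z_s-\ell_s}.
\]

\emph{First term.} For each fixed $S$, the sequence $h_s(\cdot\mid S)$ is exponential weights on $S$ with losses $Z_s\in[0,1]^K$. Its regret against the arm $\sigma(S)$ is at most $(\log K)/\eta+\eta T=O(\rho/\sqrt\alpha)$. Average this bound over $S\sim\nu$.

\emph{Second term.} By \eqref{eq:hold},
\[
\xi_s\big(\ell_s(k_s)-Z_s(k_s)\big)\le\|Z_{s+1}\|_1-\|Z_s\|_1+8\eta K.
\]
Given $\cF_{s-1}$ and $\ell_s$, the left side has mean $\alpha\ip{\bar h_s}{\ell_s-Z_s}$ and variance at most $\alpha$. Telescoping and applying (C1),
\[
\sum_{s\le t}\ip{\bar h_s}{\ell_s-Z_s}\le\frac{K+8\eta KT+\sqrt{\alpha T\lambda}+\lambda}{\alpha}=O(\rho/\sqrt\alpha).
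\]

\emph{Third term.} It suffices to show that $\sum_{s\le t}(Z_s(k)-\ell_s(k))\le\lambda/\eta=8\rho/\sqrt\alpha$ for each $k$. Fix $k$ and drop it from the notation. Let $f_s=\alpha\bar h_s(k)\le1/4$ be the conditional probability of the first case in \eqref{eq:hold}. Define
\[
g_s=e^\eta f_s+2\eta,\qquad X_s=Z_s-\ell_s+\frac{e^\eta Z_{s+1}-Z_s}{g_s}.
\]
In one round, every weight is multiplied by a number in $[e^{-\eta},1]$. Hence $f_{s+1}\ge e^{-\eta}f_s$, and so $e^\eta/g_s\ge1/g_{s+1}$. Since $Z_1=0$, telescoping gives
\begin{equation}
\label{eq:tele}
\sum_{s\le t}X_s\ge\sum_{s\le t}(Z_s-\ell_s).
\end{equation}
Condition on $\cF_{s-1}$ and the loss vector of round $s$. Then $Z_{s+1}$ equals $\ell_s$ with probability $f_s$, and $(1-8\eta)Z_s$ otherwise. Using $e^\eta-1\le2\eta$ and $f_s\le1/4$,
\[
g_s\,\E X_s=-2\eta\,\ell_s+\big(2\eta+e^\eta-1-8\eta e^\eta(1-f_s)\big)Z_s\le-2\eta(\ell_s+Z_s).
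\]
Moreover,
\[
\mathrm{Var}\,X_s\le\frac{e^{2\eta}f_s\big(\ell_s-(1-8\eta)Z_s\big)^2}{g_s^2}\le\frac{2(\ell_s+Z_s)}{g_s},
\qquad |X_s-\E X_s|\le\frac{e^\eta}{g_s}\le\frac1\eta .
\]
Since $e^y\le1+y+y^2$ for $y\le1$, we obtain
\[
\E e^{\eta X_s}\le\exp\big(\eta\,\E X_s+\eta^2\,\mathrm{Var}\,X_s\big)\le1.
\]
By (C2), $\sum_{s\le t}X_s\le\lambda/\eta$ for all $t$. With \eqref{eq:tele}, this proves the claim.
\end{proof}

\subsection{The master}

\begin{lemma}
\label{lem:master}
For a suitable $c_2$, the rounds of the second stage contribute at most $O(\rho)$ to each $R_T(I\to j)$. Under (SA), they also satisfy $\sum_t\big(\ell_t(k_t)-\ip{x^\sigma}{\ell_t}\big)\le O(\rho)$ for every $\sigma$.
\end{lemma}

\begin{proof}
We have $\lambda/\zeta=\zeta KT=\rho$. By (C4) with $y_t=(1,\dots,1)$, and by the definition of $\hat\ell_t$,
\begin{equation}
\label{eq:ix}
\zeta\sum_t\|\hat\ell_t\|_1\le2\rho,\qquad \ell_t(k_t)=\ip{p_t}{\hat\ell_t}+\zeta\|\hat\ell_t\|_1 .
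\end{equation}
Let $\bar p_t=\sum_\theta q_t(\theta)p_t^\theta$. In phase $l$, \eqref{eq:p2} gives $\bar p_t\le2p_t$ and $p_t-\bar p_t=\frac{\alpha_l}{1-\alpha_l}(h_t-p_t)$. By Jensen's inequality,
\[
\sum_\theta q_t(\theta)\ip{p_t^\theta}{\hat\ell_t}^2\le\sum_k\bar p_t(k)\hat\ell_t(k)^2\le2\|\hat\ell_t\|_1 .
\]
From now on $F_l$ denotes its value after the last round of phase $l$. Its increments are at most $1/\zeta\le\rho$, so $F_l\le(c_22^l+1)\rho$. The standard bound for exponential weights with nonnegative losses gives, for every $\theta\in\Theta$,
\begin{equation}
\label{eq:hedge}
\sum_t\ip{p_t-p_t^\theta}{\hat\ell_t}
\le\frac{\log|\Theta|}\zeta+\zeta\sum_t\|\hat\ell_t\|_1+\sum_l\frac{\alpha_l}{1-\alpha_l}F_l
\le2c_2\rho+O(\rho).
\end{equation}

\emph{Internal and external regret.} Take $\theta=(I,j)$. By \eqref{eq:ix}, \eqref{eq:hedge} and (C4) with $y_t=p_t^\theta$,
\[
\sum_t\big(\ell_t(k_t)-\ip{p_t^\theta}{\ell_t}\big)\le2c_2\rho+O(\rho).
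\]
The quantity $\ip{p_t^\theta}{\ell_t}$ is the conditional mean of the loss incurred if $k_t$ is replaced by $j$ whenever $k_t\in I$ and $j\in S_t$. The first claim follows from (C1).

\emph{Ordering regret.} Apply (C4) with $y_t=h_t$ in phase $l$ and $y_t=0$ elsewhere. With \eqref{eq:ix}, this gives
\[
\sum_{t\in\text{phase }l}\big(\ell_t(k_t)-\ip{h_t}{\ell_t}\big)\le-F_l+3\rho.
\]
Add Lem.~\ref{lem:hold} with $\alpha=4^{-l}$. There is then an absolute constant $a$, independent of $c_2$, such that
\[
\sum_{t\in\text{phase }l}\big(\ell_t(k_t)-\ip{x^\sigma}{\ell_t}\big)\le-F_l+a2^l\rho .
\]
Set $c_2=3a$ and let $L$ be the last phase. Each phase $l<L$ has $F_l>3a2^l\rho$, so it contributes at most $-a2^{l+1}\rho$. Taking $\theta=L$ in \eqref{eq:hedge} shows that $-F_L\le O(\rho)$, so phase $L$ contributes at most $O(\rho)+a2^L\rho$. If $L=1$, this is $O(\rho)$. If $L>1$, the term $a2^L\rho$ is cancelled by phase $L-1$.
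\end{proof}

\section{Proof of Thm.~\ref{thm:main}}
\label{app:main}

\begin{proof}
Suppose first that $T<K\lambda$. Every regret is then at most $T\le\min\{\rho,K\lambda\}$. Either all means are equal and the pseudo-regret is zero, or $H(\mu)\ge K-1$. So all claims hold for any learner.

Now let $T\ge K\lambda$ and work on the event of App.~\ref{app:tools}. The horizon consists of the passed rounds, at most one round in which a test fails, and the second stage. Claim (i) follows from Lems.~\ref{lem:check} and~\ref{lem:master}.

Under (SL), Lem.~\ref{lem:complete} shows that the second stage never starts, and it gives (iii). For each $\sigma$, the regret $\Rord_T(\sigma)$ differs by a martingale with bounded increments from
\[
\sum_t(\mu_{k_t}-\mu_{\sigma(S_t)})\le\sum_t\Delta_t(k_t)=O(\rho).
\]
Under (SA), it differs by such a martingale from $\sum_t\big(\ell_t(k_t)-\ip{x^\sigma}{\ell_t}\big)$, which is at most $O(\rho)$ by Lems.~\ref{lem:sound} and~\ref{lem:master}. In either case, apply Azuma's inequality and a union bound over the $K!$ orderings. With probability at least $1-\delta/2$, all of these martingales are
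\[
O\Big(\sqrt{T\big(K\log K+\log(2/\delta)\big)}\Big)=O(\rho).
\]
This proves (ii).

Each round solves one linear system of size at most $K$, and it updates $O(K^2+T)$ counters or weights. The solution is the unique stationary distribution, because from every state the chain moves to $v_t$ (in the first stage) or to a draw from $h_t$ (in the second) with positive probability. This gives the running time.
\end{proof}

\begin{proof}[Proof of \eqref{eq:H}]
For $j=i+r$, the inequality between the harmonic and arithmetic means gives
\[
\frac1{\mu_j-\mu_i}\le\frac1{r^2}\sum_{k=i}^{j-1}\frac1{\mu_{k+1}-\mu_k}.
\]
Each $k$ lies in at most $r$ windows of length $r$, and $\sum_{r<K}1/r\le1+\log K$.
\end{proof}

\end{document}
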